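# Minimax Rates for Neural Network Estimation of Conditional Quantiles under Polynomial Strong Mixing and Degenerate Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax exponent of the mean square error for estimating a conditional quantile in Barron's class from a stationary process with $\alpha(k)=O(k^{-a})$, for every $a>0$. The conditional distribution function need only move away from the quantile level like $u^\kappa$, $\kappa>0$, so the density may vanish or be infinite at the quantile. With $\gamma=2d/(d+2)$, the exponent is
$$\min\Big\{\frac{2}{\gamma+2\kappa},\ \frac{2}{\gamma+\kappa+\kappa/a},\ \frac{a}{a+1}\Big\}.$$
It is attained by a single hidden layer network which uses neither $a$ nor $\kappa$, and it is the same under β-mixing. The main tool is a new deviation inequality for exponentially large function classes under polynomial α-mixing.

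**Keywords:** Conditional quantiles, strong mixing, neural networks, minimax rate, empirical processes.

**AMS Subject Classification:** 62G20, 62G08, 60E15.

## § 1. Introduction

Regression quantiles go back to Koenker and Bassett (1978). For single hidden layer networks, White (1992) proved consistency, and Chen and White (1999) obtained rates for β-mixing data. Zhang (2004) bounded the mean square error when the quantile lies in the class of Barron (1993). Up to logarithms, the rates in Theorem 4.1 of that paper are:

- $n^{-1/2}$ for i.i.d. or geometrically β-mixing data;
- $n^{-a/(2a+4)}$ if $\beta(k)=O(k^{-a})$;
- $n^{-\alpha_0/(1+2\alpha_0)}$ if $\alpha(k)=O(\exp(-ck^{\alpha_0}))$.

Brown (2024) treated deep networks under geometric β-mixing. Both Zhang and Brown require a conditional density bounded away from zero and infinity. Steinwart and Christmann (2011) relaxed this requirement for kernel methods with i.i.d. data. For i.i.d. mean regression over Barron's class, Ma and Yang (2026) found the minimax rate $n^{-(d+2)/(2d+2)}$, up to logarithms, and attained it with deep networks.

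Under β-mixing, coupling gives maximal inequalities in terms of entropy; see Deb and Mukherjee (2024), whose fast learning rates also use ρ-mixing. Under α-mixing, Dedecker, Kroll, Merlevède and Wendler (2026) obtain entropy conditions when the coefficients decay geometrically. For polynomial decay, the conditions of Andrews and Pollard (1994) bear on the bracketing numbers themselves and not on their logarithms. This excludes classes as large as Barron's.

We show that, in fixed dimension, logarithms of covering numbers suffice at every polynomial α-mixing rate, at the price of a factor $n^\varepsilon$. No linear or local structure of the class is needed. This matters for quantiles, whose estimating equations are nonlinear and discontinuous in the unknown function. We deduce the minimax exponent for every mixing rate and every order of degeneracy of the density. Under Zhang's assumptions it improves all the rates listed above by a power of $n$. When the density vanishes at the quantile, a further regime appears, in which the exponent depends on the dimension and the mixing rate together.

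Section 2 describes the model and the estimators. Section 3 proves the deviation inequality and two risk bounds for general classes. Section 4 applies them to networks and proves the lower bound.

## § 2. Notations and Assumptions

For σ-fields $\mathcal B,\mathcal C$ put
$$\alpha(\mathcal B,\mathcal C)=\sup_{B\in\mathcal B,\,C\in\mathcal C}|\mathsf P(B\cap C)-\mathsf P(B)\mathsf P(C)|,$$
and let $\beta(\mathcal B,\mathcal C)$ be the total variation distance between their joint law and the product of the marginals. Then $\alpha\le\beta$.

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary in $\mathbb R^d\times\mathbb R$. Write $\alpha_Z(k)$ and $\beta_Z(k)$ for the coefficients between $\sigma(Z_t,t\le0)$ and $\sigma(Z_t,t\ge k)$. We observe $Z_1,\dots,Z_n$, $n\ge3$. The law of one observation is $P$ and the empirical measure is $P_n$. The law of $X_t$ is $\mu$, and $F(\cdot|x)$ is the distribution function of $Y_t$ given $X_t=x$.

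Fix $\xi\in(0,1)$. We estimate the conditional ξth quantile $\theta_0$ with the loss
$$r(\theta,\theta_0)=\int|\theta-\theta_0|^2\,d\mu .$$
Our hypotheses are as follows.

**H1:** $\alpha_Z(k)\le a_0k^{-a}$ for $k\ge1$, where $a_0,a>0$.

**H2:** $X_t$ takes values in $\mathcal X=[-1,1]^d$.

**H3:** There are $M,\kappa>0$ such that, for μ-almost all $x$ and all $0<u\le1$,
$$F(\theta_0(x)+u\,|\,x)\ge\xi+Mu^\kappa,\qquad F(\theta_0(x)-u\,|\,x)\le\xi-Mu^\kappa .$$

**H4:** $\theta_0$ belongs to the class $\mathcal F$ of real functions $\theta(x)=\int e^{i\omega\cdot x}\tilde\theta(\omega)\,d\omega$ with $\tilde\theta$ integrable, $|\theta(0)|\le C_0$ and $\int|\omega|_1|\tilde\theta(\omega)|\,d\omega\le C_0$.

**H5:** The activation $\phi:\mathbb R\to[-1,1]$ is Lipschitz, and $|\phi(z)-\operatorname{sgn}z|\le v_1|z|^{-v_2}$ for some $v_1,v_2>0$.

H3 is a uniform version of the condition of Steinwart and Christmann (2011). A density bounded below near the quantile gives $\kappa=1$, and a density vanishing linearly gives $\kappa=2$. We assume no moments of $Y_t$ and nothing more about μ.

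A network with $m$ nodes is a function $c_0+\sum_{k=1}^mc_k\phi(w_k\cdot x+t_k)$. Distances between functions are uniform distances on $\mathcal X$. Put
$$\lambda=\frac a{a+1},\qquad \nu=\min\{\tfrac12,\lambda\},\qquad \zeta=1-\frac\nu\lambda\in[0,\tfrac12),$$
$$\Gamma(\gamma,\kappa,a)=\min\Big\{\frac2{\gamma+\kappa/\nu},\lambda\Big\}=\min\Big\{\frac{2}{\gamma+2\kappa},\frac{2}{\gamma+\kappa+\kappa/a},\frac{a}{a+1}\Big\}.\tag{1}$$

Let $\mathcal U=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. The size of a class Θ, which may depend on $n$, is measured as follows.

**Condition $(N_\gamma)$.** There are a constant $K$ independent of $n$, a Borel partition of $\mathcal X$ into at most $n^K$ cells, and sets $\mathcal N_u$, $u\in\mathcal U$, of functions constant on the cells, such that:

- every $\theta\in\Theta$ is within $u$ of an element of $\mathcal N_u$;
- $\log|\mathcal N_u|\le Ku^{-\gamma}\log^2n$;
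- all elements of Θ and of $\mathcal N_u$ are bounded by $K$.

We use two estimators. The first is the usual one, a measurable minimizer
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}P_nL(\cdot,\theta),\qquad L((x,y),\theta)=(y-\theta(x))(\xi-1_{\{y\le\theta(x)\}}).\tag{2}$$

The second is built from sign tests, following the general method of Le Cam and Birgé (see Birgé (2006)). For $u\in\mathcal U$ and an ordered pair $(f,f')\in\mathcal N_u^2$, let $A=A(f,f')=\{f-f'\ge6u\}$. The *rejected* member of the pair is $f$ if
$$P_n\big(X\in A,\ Y\le\tfrac12(f+f')(X)\big)>\xi P_n(X\in A),$$
and is $f'$ otherwise. Let $D_u(\theta)$ be the largest value of $P_n(X\in A(f,f'))$ among the pairs whose rejected member is within $u$ of θ. Define
$$\tilde\theta_n\in\arg\min_{\theta\in\Theta}\sum_{u\in\mathcal U}u^2D_u(\theta).\tag{3}$$
The criterion depends on θ only through finitely many proximity relations, so a measurable minimizer exists. Neither estimator uses $a,a_0,\kappa$ or $M$.

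The letters $C,c$ denote positive constants that depend only on $d$, ξ, ε and the constants in the assumptions. Since $\varepsilon>0$ is arbitrary, we absorb logarithms into $n^\varepsilon$ and write ε for fixed multiples of ε.

## § 3. Fundamental Theorems

The first theorem concerns discretized observations. The other two bound the risks of (3) and (2).

**Theorem 3.1** *Let $(W_t)$ be strictly stationary with values in a set $\mathcal W$ of at most $n^K$ points, and let $\alpha_W(k)\le a_0k^{-a}$. Let $f$ be a random function on $\mathcal W$ which depends on the sample in any way and has at most $e^p$ possible values, $p\ge1$. If $|f|\le u$ and $\mathsf E(P+P_n)f^2\le V$, then for every $\varepsilon>0$,*
$$|\mathsf E(P_n-P)f|\le Cn^\varepsilon\,u\,\min\{1,V/u^2\}^{\zeta}\,(p/n)^{\nu},$$
*where $C$ depends only on $a,a_0,K,\varepsilon$.*

In particular, any $e^p$ fixed functions bounded by 1 satisfy $\mathsf E\max_f|P_nf-Pf|\le Cn^\varepsilon(p/n)^\nu$. For $a\ge1$ this is the bound for independent data, up to the factor $n^\varepsilon$.

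**Theorem 3.2** *Suppose H1–H3 hold, Θ satisfies $(N_\gamma)$, and some $\theta^*\in\Theta$ is within $1/n$ of $\theta_0$. Then for every $\varepsilon>0$,*
$$\mathsf E\,r(\tilde\theta_n,\theta_0)\le Cn^{-\Gamma(\gamma,\kappa,a)+\varepsilon}.$$

**Theorem 3.3** *Suppose H1–H3 hold with $\kappa=1$, Θ satisfies $(N_\gamma)$ with $\gamma\le2$, and $|\theta_0|\le K$ on $\mathcal X$. Put $\mathcal E(\theta)=P(L(\cdot,\theta)-L(\cdot,\theta_0))$. Then for every $\varepsilon>0$,*
$$\mathsf E\,r(\hat\theta_n,\theta_0)\le C\inf_{\theta\in\Theta}\mathcal E(\theta)+Cn^{-\Gamma(\gamma,1,a)+\varepsilon}.$$

To prove Theorem 3.1, we take a random set that comes closest to violating the inequality, and predict it alternately from the past and from the future. Each prediction keeps much of the deviation and adds little entropy, while mixing makes the set smaller. After a bounded number of steps this contradicts the choice of the set.

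The first lemma is a quantitative form of the principle of Bradley (1990) that strong mixing is ρ-mixing outside small events.

**Lemma 3.1** *Let $\mathcal B,\mathcal C$ be finite σ-fields with $\alpha(\mathcal B,\mathcal C)\le\alpha$, and let $\alpha,\rho>0$. There are events $\Omega_1\in\mathcal B$ and $\Omega_2\in\mathcal C$, each of probability at least $1-8\alpha/\rho$, such that*
$$\mathsf E\big[1_{\Omega_2}(\mathsf E(U|\mathcal C)-\mathsf EU)^2\big]\le\rho^2\,\mathsf EU^2$$
*for every $\mathcal B$-measurable $U$ vanishing outside $\Omega_1$.*

**Proof** For $\mathcal B$-measurable $U$ and $\mathcal C$-measurable $U'$, the classical covariance inequality gives $|\mathsf{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$.

Grothendieck's theorem (see Pisier (2012), Section 2) states that a real bilinear form of norm $N$ on $C(S_1)\times C(S_2)$, with $S_1,S_2$ compact, is bounded by $2N\|U\|_{L^2(\pi_1)}\|U'\|_{L^2(\pi_2)}$ for some probability measures $\pi_1,\pi_2$. Apply it to the covariance, with $S_1,S_2$ the sets of atoms.

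Let $\Omega_l$ be the union of the atoms on which $\pi_l\le(\rho/8\alpha)\mathsf P$. Then $\mathsf P(\Omega_l^c)\le8\alpha/\rho$. If $U,U'$ vanish outside $\Omega_1,\Omega_2$ respectively, then $|\mathsf{Cov}(U,U')|\le\rho\|U\|_2\|U'\|_2$. Take $U'=1_{\Omega_2}(\mathsf E(U|\mathcal C)-\mathsf EU)$. #

For the next two lemmas we work in the setting of Theorem 3.1 and write $\ell=\log n$. An *array* is a random vector $F=(F_i)$ with finitely many possible values, indexed by $i=(t,w)\in\mathcal I=\{1,\dots,n\}\times\mathcal W$. It is *binary* if its entries are 0 or 1. Let $H$ and $I$ denote Shannon entropy and mutual information. Set
$$\langle F\rangle_0=\frac1n\sum_{t,w}P(w)\,\mathsf EF_{t,w},\qquad\langle F\rangle_1=\frac1n\sum_t\mathsf EF_{t,W_t},$$
$$\mathsf b(F)=\langle F\rangle_1-\langle F\rangle_0,\qquad\mathsf m(F)=\langle|F|\rangle_1+\langle|F|\rangle_0,\qquad\mathsf h(F)=\frac{1+H(F)}n .$$
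The functional $\mathsf b$ is linear, vanishes on nonrandom arrays, and satisfies $|\mathsf b|\le\mathsf m$.

Fix $\nu'\in(\lambda/2,\nu)$ and put $\zeta'=1-\nu'/\lambda$. Both numbers lie in $(0,\frac12)$. Define
$$\Phi=\sup\Big\{\frac{|\mathsf b(S)|}{\mathsf m(S)^{\zeta'}\mathsf h(S)^{\nu'}}:\ S\text{ binary},\ \mathsf m(S)>0\Big\}\le2n .$$
If $|F|\le u$, then
$$\mathsf b(F)=\int_0^u\big[\mathsf b(1_{\{F>y\}})-\mathsf b(1_{\{F<-y\}})\big]\,dy.\tag{4}$$
These level sets have entropy at most $H(F)$, and their value of $\mathsf m$ is at most $\mathsf m(F^2)/y^2$. As $\zeta'<\frac12$, we get
$$|\mathsf b(F)|\le C\,\Phi\,u^{1-2\zeta'}\,\mathsf m(F^2)^{\zeta'}\,\mathsf h(F)^{\nu'}.\tag{5}$$

For an integer $q\ge1$ let
$$\mathcal G_t^-=\sigma(W_s:1\le s\le t-q),\qquad\mathcal G_t^+=\sigma(W_s:t+q\le s\le n).$$
Let $(\mathcal G_t)$ be either of these two families. An array is *adapted* if each entry $F_{t,w}$ is $\mathcal G_t$-measurable. The *prediction* of a binary array $S$ is the array $g_{t,w}=\mathsf E(S_{t,w}|\mathcal G_t)$.

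Part (a) below combines the information bounds of Xu and Raginsky (2017) with a delay, as in Abélès, Clerico and Neu (2024). Part (b) transmits a value only when the current guess is wrong, a device familiar from Hardt and Rothblum (2010).

**Lemma 3.2** *Let $S$ be binary with prediction $g$.*

*(a) $\langle g\rangle_0=\langle S\rangle_0$ and $|\langle g\rangle_1-\langle S\rangle_1|\le2\sqrt{q\,\mathsf h(S)\,\mathsf m(S)}+q\,\mathsf h(S)$.*

*(b) For each $j\ge1$ there is a nonnegative adapted array $g^{(j)}$ with*
$$\sqrt g-2^{-j}\le\sqrt{g^{(j)}}\le\sqrt g,\qquad\mathsf h(g^{(j)})\le Cj4^j\ell\,\mathsf h(S).$$

**Proof** By time reversal it suffices to treat $\mathcal G_t=\mathcal G_t^-$. Recall that the Kullback–Leibler divergence between Bernoulli laws satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

(a) The equality is immediate. The quantity $I(S;W_t|\mathcal G_t)$ is the divergence of the true law from the law under which $S$ and $W_t$ are conditionally independent given $\mathcal G_t$, with the same conditional marginals. The event $\{S_{t,W_t}=1\}$ has probability $\mathsf ES_{t,W_t}$ under the first law and $\mathsf Eg_{t,W_t}$ under the second. By data processing,
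$$\Big(\sqrt{\mathsf ES_{t,W_t}}-\sqrt{\mathsf Eg_{t,W_t}}\Big)^2\le I(S;W_t|\mathcal G_t)\le H(S|W_1,\dots,W_{t-q})-H(S|W_1,\dots,W_t).$$
The right sides add up to at most $qH(S)$. The triangle inequality in $\mathbb R^n$ gives $|\langle g\rangle_1^{1/2}-\langle S\rangle_1^{1/2}|\le\sqrt{q\,\mathsf h(S)}$, and (a) follows.

(b) Let $\eta=2^{-j}$. Order $\mathcal I$ so that $t$ is nondecreasing. We define messages $T_i$ recursively. Let $\mathcal H_i$ be generated by the messages before $i$, and let $\hat g_i=\mathsf E(S_i|\mathcal H_i)$.

- If $|\sqrt{g_i}-\sqrt{\hat g_i}|\le\eta/2$, put $T_i=*$ and $g_i^{(j)}=(\sqrt{\hat g_i}-\eta/2)_+^2$.
- Otherwise put $T_i=\lfloor4\sqrt{g_i}/\eta\rfloor$ and $g_i^{(j)}=(T_i\eta/4)^2$.

By induction $T_{t,w}$ is $\mathcal G_t$-measurable. So $g^{(j)}$ is adapted, has the required accuracy, and is a function of $T=(T_i)$.

Let $p_i=\mathsf P(T_i\ne*)$ and $\check g_i=\mathsf E(S_i|\mathcal H_i,T_i)=\mathsf E(g_i|\mathcal H_i,T_i)$. A numerical value of $T_i$ confines $\sqrt{g_i}$ to an interval of length $\eta/4$, and hence confines $\sqrt{\check g_i}$ to the same interval. Thus $|\sqrt{\check g_i}-\sqrt{\hat g_i}|\ge\eta/4$ on $\{T_i\ne*\}$, and
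$$I(S;T_i|\mathcal H_i)\ge I(S_i;T_i|\mathcal H_i)=\mathsf E\,\mathrm{kl}(\check g_i,\hat g_i)\ge\eta^2p_i/16 .$$
The chain rule yields $\sum_ip_i\le16\eta^{-2}H(S)$.

There are at most $5/\eta$ numerical messages. Using $\log(ex)\le x$, we obtain
$$H(T_i)\le p_i\log(e/p_i)+p_i\log(5/\eta)\le|\mathcal I|^{-1}+p_i\log(5|\mathcal I|/\eta).$$
Therefore $H(T)\le1+16\eta^{-2}H(S)\log(5n^{K+1}/\eta)$. #

**Lemma 3.3** *Let $S$ be binary with prediction $g$. Let $0<\delta<1$ and $s=\frac12\min\{1-2\nu',1-2\zeta'\}$. There is an adapted binary array $S'$ such that*
$$S_i'=1\ \Longrightarrow\ |g_i-\mathsf ES_i|>\delta,\tag{6}$$
$$\mathsf m(S')\le3\,\mathsf m(g)/\delta,\qquad\mathsf h(S')\le C\ell\delta^{-3}\,\mathsf h(S),\tag{7}$$
$$|\mathsf b(g)|\le2|\mathsf b(S')|+C\ell\delta^s\,\Phi\,\mathsf m(g)^{\zeta'}\mathsf h(S)^{\nu'}.\tag{8}$$

**Proof** Put $g^{(0)}=0$. For all $j\ge0$ we have $0\le g-g^{(j)}\le2^{1-j}\sqrt g$. Let $J$ be the least integer with $2^{1-J}\le\delta$. Let $\psi_i(y)$ be $y-\mathsf ES_i$ truncated to $[-2\delta,2\delta]$. Define, entry by entry,
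$$F=g^{(J)}-\mathsf ES-\psi(g^{(J)}),\qquad
\Delta_j=\begin{cases}\psi(g^{(j)})-\psi(g^{(j-1)}),&1\le j\le J,\\ g^{(j)}-g^{(j-1)},&j>J.\end{cases}$$
Then $g=F+\mathsf ES+\psi(0)+\sum_j\Delta_j$, with uniform convergence. Hence $\mathsf b(g)=\mathsf b(F)+\sum_j\mathsf b(\Delta_j)$.

Each $\psi_i$ is 1-Lipschitz, so $|\Delta_j|\le2^{2-j}\sqrt g$. Also $|\Delta_j|\le4\delta$. Thus
$$|\Delta_j|\le4\min\{\delta,2^{-j}\},\qquad\mathsf m(\Delta_j^2)\le4^{2-j}\,\mathsf m(g),\qquad\mathsf h(\Delta_j)\le Cj4^j\ell\,\mathsf h(S).$$
Apply (5), with $\min\{\delta,2^{-j}\}^{1-2\zeta'}\le\delta^s2^{-j(1-2\zeta'-s)}$. This gives
$$|\mathsf b(\Delta_j)|\le C\ell\delta^s\,\Phi\,\mathsf m(g)^{\zeta'}\mathsf h(S)^{\nu'}\cdot j\,2^{-j(1-2\nu'-s)},$$
which is summable in $j$.

Since $|F|\le1$, (4) shows that one of the level sets $S'$ of $F$ has $|\mathsf b(S')|\ge|\mathsf b(F)|/2$. This proves (8).

If $S_i'=1$, then $|g_i^{(J)}-\mathsf ES_i|>2\delta$, which implies (6). By (6), $S'\le(g+\mathsf ES)/\delta$, and $\mathsf m(\mathsf ES)=2\langle g\rangle_0\le2\mathsf m(g)$. Finally $S'$ is a function of $g^{(J)}$. This proves (7). #

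**Proof of Theorem 3.1** We show that $\Phi\le n^\varepsilon$ once $n$ exceeds a number depending only on $a,a_0,K,\varepsilon,\nu'$. For smaller $n$ we use $\Phi\le2n$.

This suffices. Apply (5) to $F_{t,w}=f(w)$, and put $v=\mathsf m(F^2)/u^2\le\min\{2,V/u^2\}$ and $h=\mathsf h(F)\in[1/n,2p/n]$. Then
$$|\mathsf b(F)|\le C\Phi u\,v^{\zeta'}h^{\nu'}=C\Phi u\,v^\zeta h^\nu(v^{1/\lambda}/h)^{\nu-\nu'}\le C\Phi n^{\nu-\nu'}u\,v^\zeta h^\nu,$$
and $\nu'$ may be taken arbitrarily close to ν.

Suppose then that $n$ is large and $\Phi>n^\varepsilon$. For the rest of this proof ε is fixed, and $x\preceq y$ means $x\le\ell^Cy$.

*Step 1: choice of the lag.* Choose a binary $S^0$ with $|\mathsf b(S^0)|\ge b_0/2$, where
$$m_0=\mathsf m(S^0)>0,\qquad h_0=\mathsf h(S^0),\qquad b_0=\Phi m_0^{\zeta'}h_0^{\nu'}.$$
Put $y=h_0/m_0^{1+1/a}$. Then $b_0=\Phi m_0y^{\nu'}$. As $b_0\le2m_0$, we have $y^{\nu'}\le2n^{-\varepsilon}\le1$. In particular $m_0\ge h_0^\lambda\ge1/n$. Set
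$$\rho=n^{-a\varepsilon/4},\qquad q=\lceil(\rho^2m_0)^{-1/a}\rceil .$$
Then $qh_0\le2n^{\varepsilon/2}m_0y$. Since $y\le y^{1/2}\le y^{\nu'}$, for large $n$ we get
$$qh_0\le\sqrt{qh_0m_0}\le\min\{m_0,\ n^{-\varepsilon/2}b_0\},\qquad\alpha(\mathcal G_t^-,\mathcal G_t^+)\le a_0\rho^2m_0 .\tag{9}$$
Fix an integer $k$, independent of $n$, with $\rho^{k-2}\le n^{-K-1}$.

*Step 2: alternating predictions.* We construct binary arrays $S^1,\dots,S^k$, adapted alternately to $(\mathcal G_t^-)$ and $(\mathcal G_t^+)$, such that
$$\mathsf m(S^j)\preceq m_0,\qquad\mathsf h(S^j)\preceq h_0,\qquad b_0\preceq|\mathsf b(S^j)|.\tag{10}$$
These relations hold for $j=0$. Given $S^j$, let $g$ be its prediction from the next side. Lemma 3.2(a) and (9) give
$$\mathsf m(g)\preceq m_0,\qquad|\mathsf b(g)-\mathsf b(S^j)|\preceq n^{-\varepsilon/2}b_0 .$$
So $|\mathsf b(g)|\ge|\mathsf b(S^j)|/2$ for large $n$.

The last term of (8) is $\preceq\delta^sb_0$. Take $\delta=\delta_j=\ell^{-C_j}$, with the constant $C_j$ so large that this term is at most $|\mathsf b(S^j)|/4$. Let $S^{j+1}$ be given by Lemma 3.3. Then $|\mathsf b(S^{j+1})|\ge|\mathsf b(S^j)|/8$, and (7) gives the rest of (10).

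*Step 3: the arrays become small.* We claim that for $1\le j\le k$ there are events $E_t^j$ and $R_{t,w}^j$, belonging to the σ-field $\mathcal G_t^\pm$ to which $S^j$ is adapted, such that
$$\{S_{t,w}^j=1\}\subset E_t^j\cup R_{t,w}^j,\qquad\mathsf P(E_t^j)\preceq\rho m_0,\qquad\mathsf P(R_{t,w}^j)\le\rho^{j-1}.\tag{11}$$
It is essential that $E_t^j$ does not depend on $w$. For $j=1$, take $E_t^1$ empty and $R_{t,w}^1$ the whole space.

Assume (11) for $j$ and fix $t$. Let $\mathcal B$ be the σ-field on the side of $S^j$ and $\mathcal C$ the opposite one. By (9), Lemma 3.1 gives events $\Omega_1,\Omega_2$ whose complements have probability at most $8a_0\rho m_0$. Put
$$G=E_t^j\cup\Omega_1^c,\qquad U_w=S_{t,w}^j1_{G^c}.$$
Then $U_w$ is $\mathcal B$-measurable and vanishes outside $\Omega_1$. Moreover $\mathsf EU_w^2\le\rho^{j-1}$ and $0\le S_{t,w}^j-U_w\le1_G$. Hence the prediction $g$ of $S^j$ satisfies
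$$|g_{t,w}-\mathsf ES_{t,w}^j|\le|\mathsf E(U_w|\mathcal C)-\mathsf EU_w|+\mathsf P(G|\mathcal C)+\mathsf P(G).$$
By (6), the inclusion in (11) holds for $j+1$ with the following events of $\mathcal C$:
$$E_t^{j+1}=\Omega_2^c\cup\{\mathsf P(G|\mathcal C)+\mathsf P(G)>\delta_j/2\},$$
$$R_{t,w}^{j+1}=\Omega_2\cap\{|\mathsf E(U_w|\mathcal C)-\mathsf EU_w|>\delta_j/2\}.$$
Markov's inequality gives $\mathsf P(E_t^{j+1})\le8a_0\rho m_0+4\mathsf P(G)/\delta_j\preceq\rho m_0$. Lemma 3.1 gives $\mathsf P(R_{t,w}^{j+1})\le4\delta_j^{-2}\rho^{j+1}\le\rho^j$ for large $n$. This proves (11).

*Step 4: contradiction.* By (11) and a union bound over $w$,
$$\mathsf m(S^k)\le2\max_t\mathsf P(E_t^k)+2n^K\rho^{k-1}\preceq\rho m_0,$$
because $n^K\rho^{k-1}\le\rho/n\le\rho m_0$. Now (10) and the definition of Φ give
$$b_0\preceq|\mathsf b(S^k)|\le\Phi\,\mathsf m(S^k)^{\zeta'}\mathsf h(S^k)^{\nu'}\preceq\rho^{\zeta'}b_0 .$$
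This is impossible for large $n$, since $\rho^{\zeta'}$ is a negative power of $n$. #

**Lemma 3.4** *In the setting of Theorem 3.1, let $\mathcal S$ be a family of at most $e^p$ subsets of $\mathcal W$, and let $0<\tau\le1$. Then $\Xi=\max_{S\in\mathcal S}(|P_nS-PS|-\tau PS)_+$ satisfies*
$$\mathsf E\,\Xi/\tau\le Cn^\varepsilon\big(p\,\tau^{-1/\nu}/n\big)^\lambda .$$

**Proof** Let $\Xi_\pm$ be the maximum of $\pm(P_n-P)S-\frac\tau4(P_n+P)S$ over $\mathcal S\cup\{\emptyset\}$. Apply Theorem 3.1 to the indicator of a maximizer:
$$\mathsf E\,\Xi_\pm\le\sup_{v\ge0}\big\{Cn^\varepsilon v^\zeta(p/n)^\nu-\tau v/4\big\}\le C\tau\big(n^\varepsilon(p/n)^\nu/\tau\big)^{1/(1-\zeta)}.$$
Here $1/(1-\zeta)=\lambda/\nu$. Finally $(P_n+P)S\le2PS+|P_nS-PS|$ gives $\Xi\le2(\Xi_++\Xi_-)$. #

**Proof of Theorem 3.2** Fix $u\in\mathcal U$ and put $\tau_u=Mu^\kappa/4\le1/4$. Let $W_t$ record the cell of $X_t$ and the two indicators $1_{\{Y_t\le\theta_0(X_t)\pm u\}}$. It takes at most $4n^K$ values and inherits H1.

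For each pair in $\mathcal N_u^2$, identify $A=A(f,f')$ with the event $\{X\in A\}$, and set $A^\pm=A\cap\{Y\le\theta_0(X)\pm u\}$. Let $\Xi_u$ be the variable of Lemma 3.4 for the family of all sets $A,A^+,A^-$, with $\tau=\tau_u$. Then
$$\mathsf E\min\{1,\Xi_u/\tau_u\}\le Cn^\varepsilon\min\{1,(u^{-\gamma-\kappa/\nu}/n)^\lambda\}.\tag{12}$$

Consider a pair whose rejected member is within $u$ of $\theta^*$, and hence within $2u$ of $\theta_0$.

- If it is $f'$, then $\frac12(f+f')\ge\theta_0+u$ on $A$, so $P_nA^+\le\xi P_nA$. But H3 gives $PA^+-\xi PA\ge4\tau_uPA$.
- If it is $f$, then $\frac12(f+f')\le\theta_0-u$ on $A$, so $P_nA^->\xi P_nA$. But H3 gives $PA^--\xi PA\le-4\tau_uPA$.

In both cases $4\tau_uPA\le2\tau_uPA+2\Xi_u$, that is, $PA\le\Xi_u/\tau_u$. Since $P_nA\le2PA+\Xi_u$, we obtain
$$D_u(\theta^*)\le3\min\{1,\Xi_u/\tau_u\}.\tag{13}$$

Now choose $f,f'\in\mathcal N_u$ within $u$ of $\tilde\theta_n,\theta^*$ respectively. Then
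$$\{|\tilde\theta_n-\theta^*|\ge8u\}\subset A(f,f')\cup A(f',f).$$
Each of these two pairs has a rejected member. So each of the two sets satisfies $P_nA\le D_u(\tilde\theta_n)+D_u(\theta^*)$. Each also satisfies $PA\le2P_nA+2\min\{1,\Xi_u\}$. Using the boundedness of Θ, then (3) and (13), we get
$$r(\tilde\theta_n,\theta^*)\le\frac C{n^2}+C\sum_{u\in\mathcal U}u^2\mu(|\tilde\theta_n-\theta^*|\ge8u)\le\frac C{n^2}+C\sum_{u\in\mathcal U}u^2\min\{1,\Xi_u/\tau_u\}.$$

Take expectations and use (12). Let $u_n=n^{-1/(\gamma+\kappa/\nu)}$. The function $u^2\min\{1,(u^{-\gamma-\kappa/\nu}/n)^\lambda\}$ increases on $(0,u_n]$ and is a power of $u$ on $[u_n,1]$. It is therefore at most $\max\{u_n^2,n^{-\lambda}\}=n^{-\Gamma(\gamma,\kappa,a)}$. The sum has $O(\log n)$ terms, and $r(\theta^*,\theta_0)\le n^{-2}$. #

**Proof of Theorem 3.3** By H3 and boundedness, every $\theta\in\Theta$ satisfies
$$\mathcal E(\theta)=\int\!\!\int_{\theta_0(x)}^{\theta(x)}(F(y|x)-\xi)\,dy\,d\mu(x)\ge c\,r(\theta,\theta_0).\tag{14}$$
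Fix $\theta^*\in\Theta$ and put $V=\mathsf E(P+P_n)(\hat\theta_n-\theta^*)^2$. Write $\mathcal U=\{u_0,\dots,u_J\}$ with $u_j=2^{-j}$. Choose $f_j\in\mathcal N_{u_j}$ within $u_j$ of $\hat\theta_n$, and $f^*\in\mathcal N_{u_J}$ within $u_J$ of $\theta^*$. Define $\varphi_{-1}=f^*$ and
$$\varphi_j=f^*+\operatorname{sgn}(f_j-f^*)\,(|f_j-f^*|-2u_j)_+ .$$
Pointwise, $|\varphi_j|\le K$, $|\varphi_j-f^*|\le|\hat\theta_n-\theta^*|$ and $|\varphi_j-\hat\theta_n|\le3u_j$. Hence
$$|\varphi_j-\varphi_{j-1}|\le C\min\{u_j,|\hat\theta_n-\theta^*|\},\qquad0\le j\le J.\tag{15}$$

Let $\bar Y_t$ be $Y_t$ truncated to $[-K,K]$ and then rounded to a multiple of $1/n$. Truncation does not change the difference between the losses of two functions bounded by $K$. Let $W_t$ consist of $\bar Y_t$ and the cell of $X_t$. Up to uniform errors $C/n$, the functions $L(\cdot,\hat\theta_n)-L(\cdot,\theta^*)$ and $(\hat\theta_n-\theta^*)^2$ are the sums over $0\le j\le J$ of
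$$L((X,\bar Y),\varphi_j)-L((X,\bar Y),\varphi_{j-1})\qquad\text{and}\qquad(\varphi_j-f^*)^2-(\varphi_{j-1}-f^*)^2,$$
respectively.

These increments are functions of $W$ and obey the bound in (15). Each has at most $\exp(Cu_j^{-\gamma}\log^2n)$ possible values. By Theorem 3.1, $|\mathsf E(P_n-P)(\cdot)|$ is, for both functions, at most
$$Cn^{\varepsilon-\nu}\sum_ju_j^{1-\gamma\nu}\min\{1,V/u_j^2\}^\zeta+\frac Cn\ \le\ Cn^{\varepsilon-\nu}\big(V^{(1-\gamma\nu)/2}+V^\zeta\big)+\frac Cn=:\Psi .$$
Here we used $\gamma\nu\le1$, so that the summand is largest at $u=\min\{1,\sqrt V\}$ or at $u=1$.

By (2), $\mathsf E\,\mathcal E(\hat\theta_n)\le\mathcal E(\theta^*)+\Psi$. With (14) this gives
$$V\le2\,\mathsf E\,r(\hat\theta_n,\theta^*)+\Psi\le C\mathcal E(\theta^*)+C\Psi .$$
Young's inequality absorbs the powers of $V$ in Ψ and leaves
$$V\le C\mathcal E(\theta^*)+Cn^\varepsilon\big(n^{-2\nu/(1+\gamma\nu)}+n^{-\nu/(1-\zeta)}\big).$$
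The two exponents are $2/(\gamma+1/\nu)$ and λ. Finally $\mathsf E\,r(\hat\theta_n,\theta_0)\le2V+C\mathcal E(\theta^*)$. #

## § 4. Rates of Convergence

From now on $\gamma=2d/(d+2)$. We consider two classes of networks.

The first is the class $G_m$ used by Zhang (2004). Its elements have $m$ nodes, $\sum|c_k|$ bounded by a constant, and inner weights bounded by a constant times a power of $m$. They are clipped to a fixed interval containing $\theta_0(\mathcal X)$. Under H2, H4 and H5, Barron (1993, 1994) showed that these bounds can be chosen so that
$$\inf_{\theta\in G_m}r(\theta,\theta_0)=O(1/m),\tag{16}$$
and we choose them so.

For the second class, list the functions $\cos(\pi k\cdot x/2)$ and $\sin(\pi k\cdot x/2)$, $k\in\mathbb Z^d$, as $e_1,e_2,\dots$ in order of increasing $|k|_1$. Let $C_1$ be the constant in (17) below and $N=\lceil(2C_1n)^d\rceil$. For $j\le N$, fix a network $\tilde e_j$ within $1/(4C_1n)$ of $e_j$. Put
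$$\Theta_n=\Big\{\sum_{j\le N}c_j\tilde e_j:\ \sum_{j\le N}j^{1/d}|c_j|\le C_1\Big\}.$$
These networks share one hidden layer, and their output weights range over a polytope. On $\Theta_n$, problem (2) is a linear program.

**Theorem 4.1** *Suppose H1–H5 hold, and let $\varepsilon>0$.*

*i) For every $\kappa>0$, the estimator (3) on $\Theta_n$ satisfies*
$$\mathsf E\,r(\tilde\theta_n,\theta_0)\le Cn^\varepsilon\Big(n^{-\frac2{\gamma+2\kappa}}+n^{-\frac2{\gamma+\kappa+\kappa/a}}+n^{-\frac a{a+1}}\Big).$$

*ii) If $\kappa=1$, the estimator (2) on $\Theta_n$ satisfies*
$$\mathsf E\,r(\hat\theta_n,\theta_0)\le Cn^\varepsilon\Big(n^{-\frac{d+2}{2d+2}}+n^{-\frac a{a+1}}\Big).$$

*iii) If $\kappa=1$ and $Y_t$ has a uniformly bounded conditional density, the estimator (2) on $G_m$, with $\sqrt n\le m\le n$, satisfies*
$$\mathsf E\,r(\hat\theta_n,\theta_0)\le Cn^\varepsilon\Big(n^{-\frac12}+n^{-\frac a{a+1}}\Big).$$

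**Theorem 4.2** *Let $a,a_0,\kappa,C_0>0$ and $0<M\le\min\{\xi,1-\xi\}/4$. Let $\mathcal P$ be the set of stationary processes satisfying H2–H4 and $\beta_Z(k)\le a_0k^{-a}$, $k\ge1$. Then*
$$\inf_{\theta_n}\sup_{\mathcal P}\mathsf E\,r(\theta_n,\theta_0)\ge c\,n^{-\Gamma(\gamma,\kappa,a)},$$
*where the infimum is over all estimators.*

Since $\alpha_Z\le\beta_Z$, the minimax risk is $n^{-\Gamma(\gamma,\kappa,a)+o(1)}$ under either mixing condition.

For $\kappa=1$, the i.i.d. exponent $(d+2)/(2d+2)$ holds exactly when $a\ge1+2/d$. This covers cases i), ii) and iv) of Zhang's theorem, in which H1 holds for all $a$. In the remaining case, the exponent $a/(2a+4)$ becomes $\min\{(d+2)/(2d+2),a/(a+1)\}$, and α-mixing replaces β-mixing.

The middle term of (1) is strictly the smallest exactly when $a<1$ and $(2-\kappa)(1+1/a)<\gamma$. This never happens for $\kappa\le1$, and it happens for every $a<1$ when $\kappa\ge2$. For example, if $d=2$, $\kappa=2$ and $a=1/2$, the three terms are $2/5$, $2/7$ and $1/3$.

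Optimality here is in the worst case over μ, and we do not know whether the factor $n^\varepsilon$ can be removed. We make no claim that (3) can be computed efficiently.

**Lemma 4.1** *Under H5, $\Theta_n$ can be built with $O(n^{d+2})$ nodes. It satisfies $(N_\gamma)$ and contains a function within $1/n$ of each $\theta\in\mathcal F$. For $m\le n$, the class $G_m$ satisfies $(N_2)$.*

**Proof** We use the periodization of Siegel and Xu (2022) and Maurey's sampling argument.

*Expansion.* Let χ be smooth, supported in $(-2,2)^d$ and equal to 1 on $\mathcal X$. The Fourier coefficients $c_k(\omega)$ of $\chi(x)(e^{i\omega\cdot x}-1)$ on $[-2,2]^d$ satisfy
$$\sum_k(1+|k|_1)|c_k(\omega)|\le C|\omega|_1 .$$
For $|\omega|_1\le1$, this holds because the derivatives of order at most $d+2$ are $O(|\omega|_1)$. For $|\omega|_1>1$, it follows from $c_k(\omega)=4^{-d}(\hat\chi(\pi k/2-\omega)-\hat\chi(\pi k/2))$ and the rapid decay of $\hat\chi$.

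Integrate against $\tilde\theta$ and take real parts. The frequency of $e_j$ has $1+|k|_1\asymp j^{1/d}$. So, on $\mathcal X$, every $\theta\in\mathcal F$ belongs to
$$\mathcal A=\Big\{\sum_jc_je_j:\ \sum_jj^{1/d}|c_j|\le C_1\Big\}\tag{17}$$
for a constant $C_1=C_1(d,C_0)\ge1$. The class $\mathcal A$ is uniformly bounded and uniformly Lipschitz. Dropping the terms $j>N$ costs at most $1/(2n)$. Hence each element of $\mathcal A$ is within $1/n$ of $\Theta_n$. Conversely, each element of $\Theta_n$ is within $1/(4n)$ of $\mathcal A$.

*The networks $\tilde e_j$.* For $j\le N$, $e_j$ is a 1-Lipschitz function of a linear form $z$ with $|z|\le Cn$. Approximate it by a step function with jumps of size at most $c/n$ at points $z_l$ spaced $c/n$ apart. Replace each $\operatorname{sgn}(z-z_l)$ by $\phi(\Lambda(z-z_l))$. The two jumps nearest to $z$ contribute an error $O(c/n)$. By H5, the others contribute at most $c/n$ if Λ is large. For small $c$ this gives $\tilde e_j$, with $O(n^2)$ nodes.

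*Sampling.* Consider at most $n^C$ functions bounded by 1 on at most $n^C$ points, and a combination of them whose coefficients have absolute sum at most 1. Sample $k$ signed terms, allowing zero, with probabilities given by the coefficients. By Hoeffding's inequality and a union bound, some such average is within $C\sqrt{(\log n)/k}$ of the combination at all the points. So for $v\le1$ these combinations have a $v$-net of log-cardinality at most $Cv^{-2}\log^2n$.

*Nets for $\Theta_n$.* Partition $\mathcal X$ into $O(n^d)$ cubes on which elements of $\mathcal A$ oscillate by at most $1/(4n)$. It suffices to find a $(u/2)$-net of $\mathcal A$ at the centres. Let $J=\lceil u^{-\gamma}\rceil$, and split the coefficients into three groups.

- Round the first $J$ to multiples of $u/(8J)$. The error is at most $u/8$, and there are at most $\exp(CJ\log n)$ choices.
- Of the others, drop those with $j>(8C_1n)^d$. The error is at most $u/8$.
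- The rest have absolute sum at most $C_1J^{-1/d}$. Since $u\ge J^{-1/2-1/d}$, sampling with $v=cJ^{-1/2}$ gives error at most $u/8$, with at most $\exp(CJ\log^2n)$ choices.

Truncating the net functions at the uniform bound of $\Theta_n$ proves $(N_\gamma)$.

*Nets for $G_m$.* The Lipschitz constants are polynomial in $n$, so polynomially many cubes suffice. Rounding the inner weights to a grid of mesh $c/n$ leaves polynomially many possible nodes. Sampling with $v=cu$ proves $(N_2)$, because clipping is 1-Lipschitz. #

**Proof of Theorem 4.1** Part i) follows from Lemma 4.1 and Theorem 3.2.

For $\kappa=1$ and an entropy exponent at most 2, the middle term of (1) is never strictly the smallest. Part ii) then follows from Theorem 3.3, since $\inf_{\Theta_n}\mathcal E\le1/n$ and $2/(\gamma+2)=(d+2)/(2d+2)$.

In part iii), the identity in (14) and the bounded density give $\mathcal E(\theta)\le Cr(\theta,\theta_0)$. Apply (16) and Theorem 3.3 with entropy exponent 2. #

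**Proof of Theorem 4.2** We use Assouad's lemma (see Tsybakov (2009)) in the following form. Let μ be uniform on $J$ points, and consider $2^J$ models in which $\theta_0$ takes all patterns of values $\pm u$ at these points. If the sample laws are within $1/2$ in total variation whenever the patterns differ at one point, then the minimax risk is at least $cu^2$.

*The functions.* For an integer $R\ge2$, let $x_1,\dots,x_J$, $J=R^d$, be the points of $\{0,1/R,\dots,(R-1)/R\}^d$. Put $u=c_0J^{-1/\gamma}$ with $c_0\le1/2$. For $\sigma\in\{-1,1\}^J$, interpolate the values $u\sigma_j$ by $\sum_kc_ke^{2\pi ik\cdot x}$, $k\in\{0,\dots,R-1\}^d$. Parseval's identity gives $\sum|c_k|\le u\sqrt J$.

Let $\theta_\sigma$ be χ times the real part of this sum. Its Fourier transform has first absolute moment at most $CRu\sqrt J=Cc_0$. For small $c_0$ we thus have $\theta_\sigma\in\mathcal F$ and $\theta_\sigma(x_j)=u\sigma_j$.

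*The conditional laws.* Let $\varpi=\min\{\xi,1-\xi\}$ and $\eta=\varpi(2u)^\kappa/2\le\varpi/2$. Let $Q^0$ be the average of the two laws with densities $\frac\kappa2|y\mp u|^{\kappa-1}1_{\{|y\mp u|\le1\}}$. Let $U_-$ and $U_+$ be uniform on $[-2,-1]$ and $[1,2]$. Define probability measures $\bar Q$ and $Q_\pm$ by
$$(1-\eta)\bar Q=\varpi Q^0+\Big(\xi-\frac{\varpi+\eta}2\Big)U_-+\Big(1-\xi-\frac{\varpi+\eta}2\Big)U_+,\qquad Q_\pm=(1-\eta)\bar Q+\eta U_\pm .$$
Since $\varpi Q^0((-\infty,\pm u])=(\varpi\pm\eta)/2$, we have $Q_\pm((-\infty,\pm u])=\xi$. The component $\varpi Q^0$ guarantees H3 with constant $\varpi/4$.

*First term.* Take i.i.d. observations with $X$ uniform on the grid and $Y\sim Q_{\sigma_j}$ given $X=x_j$. The weights of $U_\pm$ in $Q_+$ and $Q_-$ are at least $\varpi/4$ and differ by η. So the divergence between $Q_+$ and $Q_-$ is at most $C\eta^2$.

Neighbouring sample laws therefore have divergence at most $Cn\eta^2/J\le Cnu^{\gamma+2\kappa}$. Take the least $R$ for which this bound is at most $1/2$. Pinsker's inequality and Assouad's lemma give the lower bound $cn^{-2/(\gamma+2\kappa)}$.

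*Second term.* We keep the same marginal law but repeat each informative observation many times. Holding constructions of this kind are classical; compare Doukhan, Massart and Rio (1994).

Let $q=\lceil(a_0/2\eta)^{1/a}\rceil$. Mark each integer independently with probability $p_0$, where $(1-p_0)^q=1-\eta$. Then $p_0\le2\eta/q$. Independently of the marks and of each other, take two i.i.d. sequences:

- $V_s$, with $X$ uniform on the grid and $Y\sim U_{\sigma_j}$ given $X=x_j$;
- $V_s'$, with $X$ uniform on the grid and $Y\sim\bar Q$ independent of $X$.

Set $Z_t=V_s$ if $s$ is the last marked integer in $(t-q,t]$, and $Z_t=V_t'$ if there is none. This process is stationary, and $Y_t\sim Q_{\sigma_j}$ given $X_t=x_j$.

For $k\ge q$ we have $\beta_Z(k)=0$. Erasing all marks at times $s\le0$ produces a future independent of the past, which equals the true future with probability at least $1-\eta$. Hence $\beta_Z(k)\le2\eta\le a_0k^{-a}$ for $1\le k<q$. So the process is in $\mathcal P$.

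Suppose two patterns differ only at $j$. The two samples can be coupled to agree unless some marked $s\in(1-q,n]$ has $V_s$ located at $x_j$. This has probability at most
$$\frac{(n+q)p_0}J\le\frac{2\eta}J+\frac{Cn\eta^{1+1/a}}J\le\frac14+Cnu^{\gamma+\kappa+\kappa/a}.$$
Take the least $R$ for which this bound is at most $1/2$. Assouad's lemma gives $cn^{-2/(\gamma+\kappa+\kappa/a)}$.

*Third term.* Take $R=2$, so that $u$ and $Q_\pm$ are fixed. Use the same marking scheme with $\eta'=c_1n^{-\lambda}$ in place of η. Under two hypotheses $\pm$, let $V_s$ have $X=x_1$ and $Y\sim Q_\pm$. Under both, let $V_s'$ have $X=x_2$ and $Y\sim Q_+$.

Both processes are in $\mathcal P$ and have the same μ. Their quantile functions are at squared $L^2(\mu)$ distance $4u^2\eta'$. The samples can be coupled to agree unless $(1-q,n]$ contains a mark. This has probability at most $2\eta'+Cn\eta'^{\,1+1/a}\le1/2$ for small $c_1$. Le Cam's two-point bound gives $cn^{-a/(a+1)}$. #
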